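\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\br}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\DeclareMathOperator{\shrink}{shrink}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{An Accelerated Bregman Method for Basis Pursuit with an Optimal Superlinear Rate and Dimension-Free Finite Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Ma and Goldfarb proved that the accelerated linearized Bregman (ALB) method has dual error $O(LR^2/k^2)$, where $L$ is the Lipschitz constant of the dual gradient and $R$ is the initial distance to a dual solution. For the regularized basis pursuit problem we give a working-set method whose error is $O\big(LR^2k^{-2}\exp(-k^{3/2}/(40\gamma R))\big)$, where $\gamma\le\|A\|$ is the largest column norm of the constraint matrix $A$. It stops at the exact solution after $O(\gamma^2R^2)$ iterations and, when started at zero, never works with more than $O(\|A\|^2R^2)$ columns. No dimension, error bound constant or isometry constant enters these bounds. An iteration consists of two products with $A^\top$ and a subproblem on the working set. For a given accuracy, all the subproblems together need no more shrinkage steps than the ALB bound allows, up to logarithmic factors. We prove that the rate and the termination bound are optimal among deterministic matrix-vector methods, up to their numerical constants, and that no such improvement exists for nuclear norm minimization.
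\end{abstract}

\section{Introduction}
The basis pursuit problem
\begin{equation}\label{bp}
\min_{x\in\br^n}\ \|x\|_1\quad\text{s.t.}\quad Ax=b,
\end{equation}
with $0\ne A\in\br^{m\times n}$ and $b$ in the range of $A$, is the standard convex model of compressed sensing. The linearized Bregman (LB) method \cite{YOGD} solves its regularized form
\begin{equation}\label{reg}
\min_{x\in\br^n}\ g_\mu(x):=\|x\|_1+\frac1{2\mu}\|x\|^2\quad\text{s.t.}\quad Ax=b .
\end{equation}
Here and below $\|\cdot\|$ is the Euclidean or spectral norm. Yin \cite{Yin} showed that the solution $x^*$ of \eqref{reg} solves \eqref{bp} for all large $\mu$, and that LB is gradient descent on the dual objective $G$ of \eqref{reg}. The gradient of $G$ has Lipschitz constant $L:=\mu\|A\|^2$. Huang, Ma and Goldfarb \cite{HMG} added Nesterov's extrapolation and obtained the accelerated linearized Bregman (ALB) method. Their main theorem states that, for a step length $\tau\le1/L$ and a dual solution $y^*$,
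\begin{equation}\label{alb}
G(y^k)-G(y^*)\le\frac{2R^2}{\tau k^2},\qquad R=\|y^*-y^0\| .
\end{equation}

Later work has sharpened \eqref{alb} in two ways. The first treats $G$ as an arbitrary smooth convex function. The constant can then be halved \cite{KF}, and no further uniform gain is possible \cite{Drori}. The second uses the polyhedral structure of the $\ell_1$ norm through an error bound. Lai and Yin \cite{LY} proved that $G$ is restricted strongly convex with some constant $\nu>0$ and deduced that LB converges linearly. Zhang and Yin \cite{ZY} obtained the complexity $O(\sqrt{L/\nu}\log(1/\epsilon))$ for a restarted accelerated method. However, $\nu$ depends on the smallest nonzero entry of $x^*$ and on small singular values of submatrices of $A$, and the data in \eqref{alb} do not control it. For example, if $A=I_2$, $\mu=1$ and $b=(1,t)^\top$ with $t>0$ small, then $y^*=(2,1+t)^\top$ while $\nu\le t$. Exact path-following methods for $\ell_1$ problems, for their part, can take exponentially many steps \cite{MY}.

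We show that the quantities $\mu$, $\|A\|$ and $R$ in \eqref{alb} already suffice for a much faster rate. Let $\gamma\le\|A\|$ be the largest column norm of $A$. Our method satisfies
\begin{equation}\label{new}
G(y^k)-G(y^*)\le\frac{12R^2}{\tau k^2}\exp\Big(-\frac{k^{3/2}}{40\gamma R}\Big),\qquad k\ge2,
\end{equation}
and it finds $x^*$ exactly within $192\gamma^2R^2$ iterations. Like ALB, it makes two products with the full matrix per iteration. Unlike ALB, it also solves a subproblem on a working set of columns. Such an iteration count is meaningful only if the subproblems are small, and we prove that for $y^0=0$ at most $120\|A\|^2R^2$ columns ever enter the working set. In particular, \eqref{reg} can be solved exactly with $O(\|A\|^2\|y^*\|^2)$ products with $A$ and $A^\top$, whatever the values of $m$, $n$ and $\nu$. We also prove matching lower bounds. We know of no earlier bound for \eqref{reg} that decays faster than $1/k^2$ and depends on $\mu$, $\|A\|$ and $R$ alone.

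Several ingredients are borrowed. The outer iteration is the accelerated proximal scheme of G\"uler \cite{Guler} and of Monteiro and Svaiter \cite{MS}. Carmon et al.\ \cite{Ball} combined that scheme with a bisection search. They showed that if a convex function can be minimized over balls of radius $r$, then $O((R/r)^{2/3}\log(1/\epsilon))$ outer iterations suffice, and the exponent $3/2$ in \eqref{new} has the same origin. Finite termination of unaccelerated ball steps is studied in \cite{GLRR,RL}. Johnson and Guestrin \cite{JG} choose working sets so that the reduced and full problems agree on a region, for strongly convex objectives. The supports of accelerated iterates have been controlled for $\ell_1$-regularized PageRank by using the structure of that problem \cite{FM,Zhou}. Matrix-vector complexities below the classical accelerated ones, but polynomial in $1/\epsilon$, are known for matrix games \cite{KOS}.

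The step that we add is a perceptron update, in the spirit of Novikoff's argument \cite{Nov}, applied to the momentum point when columns enter the working set. With it, a single potential function bounds the error, the number of iterations and the total number of columns.

Section \ref{sec:prelim} describes Bregman steps on a working set. Section \ref{sec:alg} presents the method and its complexity, including the cost of the subproblems. Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:ext} treats additional constraints, and Section \ref{sec:conc} concludes.

\section{Bregman Steps on a Working Set}\label{sec:prelim}
Let $a_1,\dots,a_n$ be the columns of $A$, and let $A_I$ be the submatrix with columns in $I$. The Lagrangian of \eqref{reg} is $\Lag(x,y)=g_\mu(x)-\langle y,Ax-b\rangle$. It is minimized over $x$ at
\[
w(y):=\mu\shrink(A^\top y,1),\qquad \shrink(v,1)_i=\sgn(v_i)(|v_i|-1)_+ ,
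\]
and the dual objective, written for minimization, is
\[
G(y):=-\min_x\Lag(x,y)=\frac\mu2\sum_{i=1}^n(|a_i^\top y|-1)_+^2-b^\top y,\qquad \nabla G(y)=Aw(y)-b .
\]
Since $g_\mu$ is finite and the constraints are linear, $G$ has a minimizer $y^*$, and $G(y^*)=-g_\mu(x^*)$. Strong convexity of $\Lag(\cdot,y)$ gives
\begin{equation}\label{primal}
\frac1{2\mu}\|w(y)-x^*\|^2\le\Lag(x^*,y)-\Lag(w(y),y)=G(y)-G(y^*).
\end{equation}
Every bound on the dual error is therefore also a bound on the primal error.

For $W\subseteq\{1,\dots,n\}$, let $w_W(y)$ agree with $w(y)$ on $W$ and vanish elsewhere, and put
\[
G_W(y):=-\Lag(w_W(y),y)=\frac\mu2\sum_{i\in W}(|a_i^\top y|-1)_+^2-b^\top y .
\]
This function is convex, and its gradient $Aw_W(y)-b$ is $L$-Lipschitz. Evaluating the gradient takes one shrinkage and one product with each of $A_W$ and $A_W^\top$.

The Bregman, or augmented Lagrangian, step on $W$ from a point $\tilde y$ is
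\[
x=\argmin_{\supp x\subseteq W}\ \Lag(x,\tilde y)+\frac\lambda2\|Ax-b\|^2,\qquad p=\tilde y-\lambda(Ax-b).
\]
Its optimality conditions say that $x=w_W(p)$. Hence it is the dual proximal step
\begin{equation}\label{prox}
p=\argmin_y\ G_W(y)+\frac1{2\lambda}\|y-\tilde y\|^2 .
\end{equation}

Fix $\gamma\ge\max_i\|a_i\|$ and set $r:=1/(4\gamma)$. The next lemma measures what is lost by ignoring the columns outside $W$.

\begin{lemma}\label{lem:model}
If $|a_i^\top\tilde y|\le3/4$ for all $i\notin W$, then for every $d\in\br^m$,
\[
0\le G(\tilde y+d)-G_W(\tilde y+d)\le\frac L2(\|d\|-r)_+^2 .
\]
\end{lemma}
\begin{proof}
Write $d=d'+d''$ with $\|d'\|\le r$ and $\|d''\|=(\|d\|-r)_+$. For $i\notin W$ we have $|a_i^\top(\tilde y+d')|\le1$, and so $(|a_i^\top(\tilde y+d)|-1)_+\le|a_i^\top d''|$. The difference $G-G_W$ at $\tilde y+d$ thus lies between $0$ and $\frac\mu2\|A^\top d''\|^2$.
\end{proof}

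Two kinds of steps are therefore safe. One may take $\lambda\le1/L$, as LB does. One may also take an arbitrarily large $\lambda$, provided that the step has length at most $r$.

\section{The Accelerated Working-Set Bregman Algorithm}\label{sec:alg}
The state of the method consists of a dual iterate $y^k$, a momentum point $z^k$, a weight $S_k\ge0$ and a working set $W_k$. For $\lambda>0$, define $\theta(\lambda)\in(0,1]$ and $\tilde y(\lambda)$ by
\begin{equation}\label{theta}
S_k\theta^2=\lambda(1-\theta),\qquad \tilde y(\lambda)=(1-\theta)y^k+\theta z^k .
\end{equation}
Given $\lambda\ge\tau$ and $x$ supported in $W_k$, put $d=-\lambda(Ax-b)$. We call the pair $(\lambda,x)$ \emph{acceptable} if
\begin{gather}
G_{W_k}(\tilde y(\lambda)+d)+\Lag(x,\tilde y(\lambda)+d)\le\frac{r^2}{16\lambda},\label{acc1}\\
\|d\|\ge r/2,\qquad\text{and}\qquad \lambda=\tau\ \text{ or }\ \|d\|\le r.\label{acc2}
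\end{gather}
The left side of \eqref{acc1} is zero for an exact Bregman step, so \eqref{acc1} is a tolerance for inexact steps. Condition \eqref{acc2} asks for a step that is safe and not too short.

\begin{algorithm}[ht]
\caption{Accelerated Working-Set Bregman Method}\label{alg}
\textbf{Input:} $y^0\in\br^m$, $0<\tau\le1/L$, $\gamma\ge\max_i\|a_i\|$ and $\sigma>0$ (by default $\sigma=\|A\|$).

Set $z^0=y^0$, $S_0=0$ and $W_0=\{i:|a_i^\top y^0|>1/4\}$. For $k=0,1,\dots$:
\begin{enumerate}
\item If $G_{W_k}$ has a minimizer $\bar y$ with $\|\bar y-z^k\|\le r$, return $\bar y$ and $w_{W_k}(\bar y)$.
\item Find an acceptable pair $(\lambda_k,x^{k+1})$. Set $\theta_k=\theta(\lambda_k)$ and $d^k=-\lambda_k(Ax^{k+1}-b)$.
\item $y^{k+1}=\tilde y(\lambda_k)+d^k$,\quad $\hat z^{k+1}=z^k+d^k/\theta_k$,\quad $S_{k+1}=\lambda_k/\theta_k^2$.
\item $I_k=\{i\notin W_k:|a_i^\top\hat z^{k+1}|>1/2\}$.
\item $z^{k+1}=\hat z^{k+1}-\frac1{8\sigma^2}\sum_{i\in I_k}\sgn(a_i^\top\hat z^{k+1})\,a_i$.
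\item $W_{k+1}=W_k\cup I_k\cup\{i:|a_i^\top z^{k+1}|>3/4\}$.
\end{enumerate}
\end{algorithm}

Steps 4 and 6 of Algorithm \ref{alg} each need one product with $A^\top$. Everything else uses only columns in the working set. Step 5 is the perceptron update. Step 1 amounts to two convex quadratic programs: solve \eqref{reg} on $W_k$ and, if it is feasible, project $z^k$ onto its polyhedron of multipliers. This step is needed only for exact termination, and Section \ref{sec:inner} dispenses with it.

\subsection{Iteration complexity}
From \eqref{theta} and Step 3 we have
\begin{equation}\label{ident}
S_k=(1-\theta_k)S_{k+1},\qquad y^{k+1}=(1-\theta_k)y^k+\theta_k\hat z^{k+1}.
\end{equation}
By induction, Steps 4 and 6 then give
\begin{equation}\label{inv}
|a_i^\top y^k|\le1/2\quad\text{and}\quad|a_i^\top z^k|\le3/4\qquad\text{for all }i\notin W_k .
\end{equation}
Thus $w(y^k)$ is supported in $W_k$, and Lemma \ref{lem:model} applies with $W=W_k$ at every point of the segment $[y^k,z^k]$. We first check that the method is well defined.

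\begin{lemma}\label{lem:exist}
If Step 1 returns, then $\bar y$ minimizes $G$ and $w_{W_k}(\bar y)=x^*$. Otherwise an acceptable pair exists.
\end{lemma}
\begin{proof}
In the first case, Lemma \ref{lem:model} at $z^k$ gives $G(\bar y)=G_{W_k}(\bar y)\le G_{W_k}(y^*)\le G(y^*)$. Also $w_{W_k}(\bar y)=w(\bar y)=x^*$ by \eqref{inv} and \eqref{primal}.

In the second case, let $p(\lambda)$ be the point \eqref{prox} for $W=W_k$ and $\tilde y=\tilde y(\lambda)$. The function
\begin{equation}\label{delta}
\delta(\lambda):=\|p(\lambda)-\tilde y(\lambda)\|=\lambda\|\nabla G_{W_k}(p(\lambda))\|
\end{equation}
is continuous. Suppose that $\delta(\lambda)<r/2$ for all $\lambda\ge\tau$. As $\lambda\to\infty$, we have $\tilde y(\lambda)\to z^k$ and $\nabla G_{W_k}(p(\lambda))\to0$. A cluster point of $p(\lambda)$ then minimizes $G_{W_k}$ and lies within $r/2$ of $z^k$, so Step 1 would have returned. Hence either $\delta(\tau)\ge r/2$, or $\delta(\lambda)=r/2$ for some $\lambda>\tau$. The corresponding exact Bregman step is acceptable.
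\end{proof}

From now on, $y^*$ is any minimizer of $G$, $R>0$ is any number with $R\ge\|y^*-y^0\|$, and $\Delta_k:=G(y^k)-G(y^*)$. We require of $\sigma$ that
\begin{equation}\label{sigma}
\|A_I\|\le\sigma\qquad\text{whenever }|I|\le176\sigma^2R^2+1 .
\end{equation}
The default $\sigma=\|A\|$ always satisfies \eqref{sigma}, so this is no restriction on the problem. A smaller valid $\sigma$ gives a better bound on the working set.

The next lemma is the usual estimate for an inexact accelerated proximal step (compare \cite{MS}), combined with Lemma \ref{lem:model}.

\begin{lemma}\label{lem:descent}
In every completed iteration,
\[
2S_{k+1}\Delta_{k+1}+\|\hat z^{k+1}-y^*\|^2\le2S_k\Delta_k+\|z^k-y^*\|^2-\frac1{128\gamma^2\theta_k^2}.
\]
\end{lemma}
\begin{proof}
Write $\lambda,\theta,d,\hat z$ for $\lambda_k,\theta_k,d^k,\hat z^{k+1}$, and let $E=G(y^{k+1})+\Lag(x^{k+1},y^{k+1})$. The affine function $-\Lag(x^{k+1},\cdot)$ lies below $G$ and has gradient $-d/\lambda$. Hence, for all $v$,
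\[
G(y^{k+1})\le G(v)+E+\frac1\lambda\langle d,v-y^{k+1}\rangle .
\]
Take $v=(1-\theta)y^k+\theta y^*$. Then $v-y^{k+1}=\theta(y^*-\hat z)$ by \eqref{ident}, and $d=\theta(\hat z-z^k)$. By convexity of $G$,
\[
\Delta_{k+1}\le(1-\theta)\Delta_k+E+\frac{\theta^2}{2\lambda}\big(\|z^k-y^*\|^2-\|\hat z-y^*\|^2-\|\hat z-z^k\|^2\big).
\]
Multiplying by $2S_{k+1}=2\lambda/\theta^2$ gives
\begin{equation}\label{basic}
2S_{k+1}\Delta_{k+1}+\|\hat z-y^*\|^2\le2S_k\Delta_k+\|z^k-y^*\|^2-\frac{\|d\|^2-2\lambda E}{\theta^2}.
\end{equation}
So far acceptability has not been used. By \eqref{acc1} and Lemma \ref{lem:model},
\[
2\lambda E\le r^2/8+\lambda L(\|d\|-r)_+^2\le r^2/8+(\|d\|-r)_+^2,
\]
where the last step holds because $\lambda L\le1$ or $\|d\|\le r$. Since $\|d\|\ge r/2$, we have $\|d\|^2-(\|d\|-r)_+^2\ge r^2/4$. Thus $\|d\|^2-2\lambda E\ge r^2/8=1/(128\gamma^2)$.
\end{proof}

We now account for Step 5. If $|a_i^\top(y^*-y^0)|$ is small for an entering column $a_i$, then the update along $a_i$ brings the momentum point closer to $y^*$. The other columns may move it away, but each does so only once, and their total effect is bounded by $R^2/2$.

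\begin{lemma}\label{lem:pot}
Assume \eqref{sigma}. Let $T_k=I_0\cup\dots\cup I_{k-1}$ and $c_i=|a_i^\top(y^*-y^0)|$. After $k\ge0$ completed iterations,
\begin{equation}\label{pot}
2S_k\Delta_k+\|z^k-y^*\|^2+\frac1{128\gamma^2}\sum_{j<k}\frac1{\theta_j^2}+\frac{|T_k|}{64\sigma^2}
\ \le\ R^2+\frac1{2\sigma^2}\sum_{i\in T_k}c_i^2\ \le\ \frac32R^2 .
\end{equation}
Moreover, $|W_k|\le|W_0|+\frac54|T_k|$ and $\|y^k-y^*\|^2\le\frac32R^2$.
\end{lemma}
\begin{proof}
We begin with a counting bound:
\begin{equation}\label{count}
\big|\{i:|a_i^\top v|>1/4\}\big|\le16\sigma^2\|v\|^2\qquad\text{if }\|v\|^2\le5R^2 .
\end{equation}
If it failed, this set would contain a subset $I$ with $|I|=\lfloor16\sigma^2\|v\|^2\rfloor+1$. Condition \eqref{sigma} applies to $I$ and gives $|I|/16<\|A_I^\top v\|^2\le\sigma^2\|v\|^2$, a contradiction.

The assertions of the lemma hold for $k=0$. Assume them for $k$, and suppose that iteration $k$ is completed. Write $\hat z=\hat z^{k+1}$. By \eqref{pot} and Lemma \ref{lem:descent},
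\[
|T_k|\le96\sigma^2R^2,\qquad\|\hat z-y^*\|^2\le\tfrac32R^2 .
\]
The bound on $\|y^{k+1}-y^*\|$ follows from \eqref{ident}. Also $\|\hat z-y^0\|^2\le(1+\sqrt{3/2})^2R^2\le5R^2$.

Let $i\in I_k$ and $s_i=\sgn(a_i^\top\hat z)$. Since $i\notin W_0$,
\begin{equation}\label{margin}
s_ia_i^\top(\hat z-y^0)>\tfrac14,\qquad\text{and hence}\qquad s_ia_i^\top(\hat z-y^*)>\tfrac14-c_i .
\end{equation}
Now \eqref{count} gives $|I_k|\le80\sigma^2R^2$. Thus $|T_{k+1}|\le176\sigma^2R^2$, and $\|A_{T_{k+1}}\|\le\sigma$ by \eqref{sigma}. This proves the second inequality of \eqref{pot} for $k+1$. It also shows that
\begin{equation}\label{move}
\|z^{k+1}-\hat z\|^2\le\frac{\sigma^2|I_k|}{64\sigma^4}=\frac{|I_k|}{64\sigma^2}\le\frac54R^2 .
\end{equation}
Expanding the square and using \eqref{margin} and \eqref{move}, we get
\begin{align*}
\|z^{k+1}-y^*\|^2-\|\hat z-y^*\|^2
&\le-\frac1{4\sigma^2}\sum_{i\in I_k}\Big(\frac14-c_i\Big)+\frac{|I_k|}{64\sigma^2}\\
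&=\frac1{\sigma^2}\sum_{i\in I_k}\Big(\frac{c_i}4-\frac3{64}\Big)
\le\frac1{\sigma^2}\sum_{i\in I_k}\Big(\frac{c_i^2}2-\frac1{64}\Big),
\end{align*}
because $c/4\le c^2/2+1/32$. The sets $I_k$ and $T_k\subseteq W_k$ are disjoint. Adding the last estimate to Lemma \ref{lem:descent} and to \eqref{pot} therefore proves the first inequality of \eqref{pot} for $k+1$.

Finally, every $i\in W_{k+1}\setminus(W_k\cup I_k)$ satisfies $|a_i^\top(z^{k+1}-\hat z)|>1/4$. By \eqref{count} and \eqref{move} there are at most $|I_k|/4$ such indices. Hence $|W_{k+1}|\le|W_k|+\frac54|I_k|$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Run Algorithm \ref{alg} on \eqref{reg} with $\tau\le1/L$ and $\sigma=\|A\|$, or with any other $\sigma$ satisfying \eqref{sigma}.
\begin{enumerate}
\item[(a)] Every iterate $y^k$, $k\ge1$, satisfies
\[
\frac1{2\mu}\|w(y^k)-x^*\|^2\le G(y^k)-G(y^*)\le\min_{1\le j\le k}\ \frac{3R^2}{\tau(j+1)^2}\exp\Big(-\frac{(k-j)^{3/2}}{14\gamma R}\Big).
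\]
In particular, \eqref{new} holds.
\item[(b)] After at most $192\gamma^2R^2$ completed iterations, the algorithm returns $x^*$ and an exact dual solution.
\item[(c)] The working sets are nested, and $|W_k|\le|W_0|+120\sigma^2R^2$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{pot}, $|T_k|\le96\sigma^2R^2$ and
\begin{equation}\label{sumtheta}
k\le\sum_{l<k}\theta_l^{-2}\le192\gamma^2R^2 .
\end{equation}
Parts (b) and (c) now follow from Lemmas \ref{lem:exist} and \ref{lem:pot}.

For (a), \eqref{pot} gives $\Delta_k\le3R^2/(4S_k)$, so we need a lower bound on $S_k$. By \eqref{ident},
\begin{equation}\label{sqrtS}
\sqrt{S_{l+1}}-\sqrt{S_l}\ge\frac{S_{l+1}-S_l}{2\sqrt{S_{l+1}}}=\frac{\theta_l\sqrt{S_{l+1}}}2=\frac{\sqrt{\lambda_l}}2 .
\end{equation}
Since $S_1=\lambda_0$ and all $\lambda_l\ge\tau$, this yields $S_j\ge\tau(j+1)^2/4$ for $j\ge1$. Next, H\"older's inequality gives
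\[
k-j\le\Big(\sum_{l=j}^{k-1}\theta_l\Big)^{2/3}\Big(\sum_{l=j}^{k-1}\theta_l^{-2}\Big)^{1/3}.
\]
By \eqref{sumtheta} and $\sqrt{192}<14$, the first sum is at least $(k-j)^{3/2}/(14\gamma R)$. As $S_l=(1-\theta_l)S_{l+1}\le e^{-\theta_l}S_{l+1}$, we conclude that
\begin{equation}\label{growth}
S_k\ge\frac{\tau(j+1)^2}4\exp\Big(\frac{(k-j)^{3/2}}{14\gamma R}\Big).
\end{equation}
Together with \eqref{primal}, this proves the displayed bound. The choice $j=\lfloor k/2\rfloor$ gives \eqref{new}, because $14\cdot2^{3/2}<40$.
\end{proof}

The choice $j=k$ shows that the bound in (a) is never more than $3/2$ times the bound \eqref{alb}. If $A$ is available only as an operator, a column $a_i=Ae_i$ costs one product and can then be stored. For $y^0=0$ the set $W_0$ is empty, and taking $\gamma=\sigma=\|A\|$ gives the following.

\begin{corollary}\label{cor}
Given $\|A\|$, problem \eqref{reg} can be solved exactly with at most $504\|A\|^2\|y^*\|^2$ products with $A$ or $A^\top$, where $y^*$ is the dual solution of least norm.
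\end{corollary}

\begin{remark}
Parts (b) and (c) do not deteriorate as $\mu\to\infty$, so they apply to basis pursuit itself. Let $y^\infty$ be a dual solution of \eqref{bp}. By \cite{Yin}, for some $\mu_0$ the solution $\bar x$ of \eqref{reg} solves \eqref{bp}. Let $y'$ be its multiplier in \eqref{reg}. Both $A^\top y^\infty$ and $A^\top y'-\bar x/\mu_0$ lie in $\partial\|\bar x\|_1$. For $\mu\ge\mu_0$, the vector $y=(1-\mu_0/\mu)y^\infty+(\mu_0/\mu)y'$ therefore satisfies $A^\top y-\bar x/\mu\in\partial\|\bar x\|_1$. Thus $(\bar x,y)$ is an optimal pair for \eqref{reg}, and $y\to y^\infty$. For every sufficiently large $\mu$, Algorithm \ref{alg} hence solves \eqref{bp} exactly with $O(\|A\|^2\|y^\infty\|^2)$ products.
\end{remark}

\subsection{Cost of the subproblems}\label{sec:inner}
For an approximate solution, Algorithm \ref{alg} can be implemented with shrinkage steps alone. Let $\tau=1/L$ and fix a target $\bar S\ge\tau$. Omit Step 1, and output $y^k$ as soon as $S_k\ge\bar S$.

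To \emph{try} a value $\lambda$ in Step 2, put $Q=1+\lambda L$ and
\[
F(p)=G_{W_k}(p)+\frac1{2\lambda}\|p-\tilde y(\lambda)\|^2 .
\]
Apply Nesterov's method for strongly convex functions to $F$, starting at $\tilde y(\lambda)$, until $\lambda\|\nabla F(p)\|\le r/(16\sqrt Q)$. Then set $x=w_{W_k}(p)$ and $d=-\lambda(Ax-b)$.

Step 2 tries $\lambda=\tau,2\tau,4\tau,\dots$ until $\|d\|\ge r/2$ or $\lambda\ge\bar S$. There are three possible outcomes.
\begin{itemize}
\item If \eqref{acc2} holds, accept $(\lambda,x)$.
\item If $\|d\|<r/2$, stop the algorithm and output $\tilde y(\lambda)+d$.
\item If $\lambda>\tau$ and $\|d\|>r$, bisect $[\lambda/2,\lambda]$, keeping $\|d\|<r/2$ at the left end and $\|d\|>r$ at the right end. Accept the first trial with $r/2\le\|d\|\le r$.
\end{itemize}

In the next theorem we assume $\gamma R\ge1$. This is automatic if $y^0=0$ and $b\ne0$, since then $\|A^\top y^*\|_\infty>1$.

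\begin{theorem}\label{thm:inner}
Assume \eqref{sigma}, $\gamma R\ge1$ and $0<\epsilon\le LR^2$, and take $\bar S=R^2/\epsilon$. This implementation outputs a point $y$ with $G(y)-G(y^*)\le\epsilon$ within
\[
2+\big(14\gamma R\log(LR^2/\epsilon)\big)^{2/3}
\]
iterations. All subproblems together take
\[
O\Big(\sqrt{LR^2/\epsilon}\;\log(2\gamma R)\,\log(2\gamma R\cdot LR^2/\epsilon)\Big)
\]
evaluations of gradients $\nabla G_W$, each with $|W|\le|W_0|+120\sigma^2R^2$.
\end{theorem}
\begin{proof}
In any trial, $\tilde y(\lambda)+d=p-\lambda\nabla F(p)$, and $-\Lag(x,\cdot)$ is the tangent of $G_{W_k}$ at $p$. The left side of \eqref{acc1} is therefore at most $\frac L2\lambda^2\|\nabla F(p)\|^2\le r^2/(512\lambda)$. So all accepted pairs are acceptable. Lemma \ref{lem:pot}, \eqref{sqrtS} and \eqref{growth} remain valid, because their proofs do not use Step 1. The iteration bound is \eqref{growth} with $j=1$.

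\emph{Accuracy.} If $S_k\ge\bar S$, then $\Delta_k\le3R^2/(4\bar S)\le\epsilon$. At the other exit, $\lambda\ge\bar S$ and $\|d\|<r/2$. Inequality \eqref{basic} holds for this last trial, with $E\le r^2/(16\lambda)$ by Lemma \ref{lem:model} and with $S_{k+1}=\lambda/\theta^2\ge\lambda$. The error of the output is thus at most $3R^2/(4\lambda)+r^2/(16\lambda)$. This is at most $\epsilon$, since $r\le R/4$.

\emph{Number of bisection steps.} The function $F$ is $(1/\lambda)$-strongly convex with minimizer $p(\lambda)$. So $\|p-p(\lambda)\|\le\lambda\|\nabla F(p)\|\le r/16$, and $\|d\|$ differs from the quantity $\delta(\lambda)$ of \eqref{delta} by at most $r/8$. A bracket $[\lambda_-,\lambda_+]$ therefore has $\delta(\lambda_-)<5r/8$ and $\delta(\lambda_+)>7r/8$.

Write $\lambda_+=(1+\eta)\lambda_-$. By \eqref{theta}, $\theta(\lambda)$ is nondecreasing and $\theta(\lambda)^2/\lambda$ is nonincreasing, so $0\le\theta(\lambda_+)-\theta(\lambda_-)\le\eta$. Lemma \ref{lem:pot} gives $\|z^k-y^k\|\le3R$. We use two standard properties of the proximal step \eqref{prox}: the map $\tilde y\mapsto\tilde y-p$ is nonexpansive, and $\|\tilde y-p\|/\lambda$ is nonincreasing in $\lambda$ for fixed $\tilde y$. They imply
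\[
\delta(\lambda_+)\le(1+\eta)\delta(\lambda_-)+3\eta R .
\]
Hence $r/4<\eta(r+3R)$, that is, $\eta>1/(4+48\gamma R)$. After $t$ bisection steps $\eta\le2^{-t}$, so there are $O(\log(2\gamma R))$ of them.

\emph{Cost of the trials.} The condition number of $F$ is at most $Q$. The iterates $p_t$ of Nesterov's method \cite[Section 2.2]{Nes} thus satisfy
\[
\|p_t-p(\lambda)\|^2\le(Q+1)e^{-t/\sqrt Q}\,\|\tilde y(\lambda)-p(\lambda)\|^2 .
\]
By \eqref{inv}, $\nabla F=\nabla G$ at $\tilde y(\lambda)$. So $\|\tilde y(\lambda)-p(\lambda)\|\le\lambda\|\nabla G(\tilde y(\lambda))\|\le2\lambda LR$ by Lemma \ref{lem:pot}. Also $\lambda\|\nabla F(p_t)\|\le Q\|p_t-p(\lambda)\|$ and $Q\le2\lambda L\le4L\bar S$. A trial therefore takes $O(\sqrt{\lambda L}\log(2\gamma RL\bar S))$ gradient evaluations.

Let $\lambda_k$ be the last value tried in iteration $k$. Every trial of that iteration has $\lambda\le2\lambda_k$, and the doubling phase is geometric. The sum of $\sqrt\lambda$ over its trials is thus $O(\sqrt{\lambda_k}\log(2\gamma R))$. By \eqref{sqrtS}, the sum of $\sqrt{\lambda_k}$ over all iterations but the last is at most $2\sqrt{\bar S}$. The last iteration has $\lambda_k\le2\bar S$. Summing proves the claim.
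\end{proof}

\begin{remark}
The bound \eqref{alb} calls for $O(\sqrt{LR^2/\epsilon})$ shrinkage steps on all $n$ columns. Theorem \ref{thm:inner} uses about as many, but on the working set only, so it saves arithmetic when $\sigma^2R^2$ is small compared with $n$. For instance, let $y^0=0$ and $\|y^*\|^2\le s$, and suppose that every submatrix with at most $352s+1$ columns has norm at most $\sqrt2$. Then $O(s)$ columns and $O(1+s^{1/3}\log^{2/3}(Ls/\epsilon))$ full products suffice. No lower bound on the singular values of submatrices is used.
\end{remark}

\section{Lower Complexity Bounds}\label{sec:lower}
By a \emph{$(k,M)$-method} we mean a deterministic algorithm that is given $m$, $n$, $b$, $\mu$ and bounds on $\|A\|$ and $\|y^*\|$. It evaluates at most $k$ products $A^\top y$ and at most $M$ products $Ax$, adaptively and in any order, and then outputs a pair $(\bar x,\bar y)$. Its other computations are unrestricted. Reading a column counts as a product with $A$. The class contains LB, ALB, their restarted versions and Algorithm \ref{alg}. Our bounds hold for every $M$, however large.

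We use a bidiagonal matrix and a resisting oracle, following Nemirovsky \cite{Nem} and Ouyang and Xu \cite{OX}. The $\ell_1$ norm is not rotation invariant, so the primal directions must be hidden by vectors that each keep one large entry.

Let $K=2(k+1)$, $m=3(k+1)$ and $n=2(M+1)K$. Divide the coordinates of $\br^n$ into $K$ blocks of size $2(M+1)$. Given $q\in(0,1]$ and $\beta>0$, put $b=\frac\beta2e_1\in\br^m$ and $B=\frac12(I-qZ)\in\br^{K\times K}$, where $Ze_i=e_{i+1}$ for $i<K$ and $Ze_K=0$. Since $B^{-1}=2\sum_{j<K}q^jZ^j$,
\begin{equation}\label{B}
\|B\|\le1,\qquad\|B^{-1}\|\le2\min\{K,(1-q)^{-1}\}.
\end{equation}

\begin{lemma}\label{lem:oracle}
For every $(k,M)$-method there is a matrix $A=UBV^\top$ with the following properties.
\begin{enumerate}
\item[(i)] The columns $u_1=e_1,u_2,\dots,u_K$ of $U$ are orthonormal.
\item[(ii)] The $i$th column $v_i$ of $V$ is a unit vector supported in block $i$, and $\|v_i\|_\infty\ge1/\sqrt2$.
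\item[(iii)] For the output on $(A,b)$ and every $i\ge k+2$, we have $v_i^\top\bar x=0$, and block $i$ of $A^\top\bar y$ is zero.
\end{enumerate}
\end{lemma}
\begin{proof}
A vector $v_i$ as in (ii) can be chosen orthogonal to any $M+1$ given vectors. Indeed, the vectors supported in block $i$ and orthogonal to them form a subspace of dimension at least $M+1$. Its orthogonal projector $P$ has trace at least $M+1$ and at most $2(M+1)$ nonzero diagonal entries. So $P_{ll}\ge1/2$ for some $l$, and $v_i=Pe_l/\|Pe_l\|$ has $l$th entry $\sqrt{P_{ll}}$.

With $u_{K+1}=0$, the matrix will be
\begin{equation}\label{Asum}
A=\frac12\sum_{i=1}^K(u_i-qu_{i+1})v_i^\top .
\end{equation}
We may assume that exactly $k$ products with $A^\top$ are requested. At the $j$th such request, choose $v_j$ orthogonal to all vectors submitted to $A$ so far. Also choose a unit vector $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ and to all vectors submitted to $A^\top$ so far, including the current one. Answer every request, of either kind, using only those terms of \eqref{Asum} for which $v_i$ has been chosen.

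When the method stops, choose the remaining $v_i$ orthogonal to $\bar x$ and to all vectors submitted to $A$. Choose each remaining $u_i$, $k+2\le i\le K$, orthogonal to its predecessors, to $\bar y$ and to all vectors submitted to $A^\top$. This imposes at most $K+k<m$ conditions on $u_i$. Every term of \eqref{Asum} that was omitted from an answer vanishes on the vector submitted, so all answers agree with $A$. Property (iii) follows from the final choices.
\end{proof}

For such a matrix, $\|A\|\le1$, and
\begin{equation}\label{xi}
Ax=b\iff V^\top x=\xi,\qquad\text{where }\xi_i=\beta q^{i-1}.
\end{equation}
Consequently, if $x^*$ is feasible and $v_i^\top x=0$ for all $i\ge k+2$, then
\begin{equation}\label{tail}
\|x-x^*\|^2\ge\sum_{i=k+2}^K\xi_i^2\ge\frac K2\beta^2q^{2K}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\mu,\rho>0$, and let $k,M\ge0$ be integers with $k+1\le\rho^2/288$. For every $(k,M)$-method there is an instance of \eqref{reg}, with $\|A\|\le1$ and a dual solution of norm at most $\rho$, on which
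\[
\min\Big\{G(\bar y)-G(y^*),\ \frac1{2\mu}\|\bar x-x^*\|^2\Big\}\ge\frac{\mu\rho^2}{1024(k+1)^2}\exp\Big(-\frac{68(k+1)^{3/2}}\rho\Big).
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:oracle} with
\[
q=1-\frac{6\sqrt K}\rho\ge\frac12,\qquad\beta=\frac{\mu\rho}{8K^{3/2}}.
\]
We first construct a dual solution. The function $h_i(s)=\mu v_i^\top\shrink(sv_i,1)$ is continuous, and $h_i(0)=0$. Keeping only the largest entry of $v_i$ shows that $h_i(s)\ge\frac\mu2(s-\sqrt2)$ for $s\ge0$. Hence $h_i(t_i)=\xi_i$ for some $t_i\in[0,\sqrt2+2\beta/\mu]$.

Let $t=(t_i)$ and $y^*=UB^{-\top}t$. Then $A^\top y^*=Vt$. The $v_i$ have disjoint supports, so $V^\top w(y^*)=\xi$. By \eqref{xi}, $\nabla G(y^*)=0$. By \eqref{B},
\[
\|y^*\|\le\frac{2\sqrt{2K}}{1-q}+\frac{4K^{3/2}\beta}\mu=\frac{\sqrt2}3\rho+\frac12\rho\le\rho .
\]
By (iii), inequality \eqref{tail} applies both to $\bar x$ and to $w(\bar y)$. Since $q\ge e^{-2(1-q)}$ on $[\frac12,1]$, its right side is at least
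\[
\frac{\mu^2\rho^2}{128K^2}\exp\Big(-\frac{24K^{3/2}}\rho\Big).
\]
Now use \eqref{primal}, $K=2(k+1)$ and $24\cdot2^{3/2}<68$.
\end{proof}

On the class $\|A\|\le1$, $\|y^*\|\le\rho$, one may run Algorithm \ref{alg} with $y^0=0$, $\gamma=\sigma=1$ and $\tau=1/\mu$. So let $M\ge120\rho^2$. For $4\le k\le\rho^2/288-1$, Theorems \ref{thm:main} and \ref{thm:lower} bound the best worst-case error of a $(k,M)$-method from above and below by expressions of the same form,
\[
C\,\frac{\mu\rho^2}{k^2}\exp\Big(-c\,\frac{k^{3/2}}\rho\Big),
\]
with different numerical constants $C,c>0$. For $k\ge384\rho^2$ the error is zero. In particular, Corollary \ref{cor} is optimal up to a constant factor. So is the size of the working set: for $A=I_n$ and $b=\mu(1,\dots,1)^\top$, the solution has $n=\|y^*\|^2/4$ nonzero entries.

The bound \eqref{alb} of \cite{HMG} holds with a general convex function $J$ in place of $\|\cdot\|_1$, including the nuclear norm. Our improvement cannot hold in that generality. It already fails for the Euclidean norm, which is the nuclear norm of a matrix with one column.

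\begin{theorem}\label{thm:nuclear}
Replace $\|x\|_1$ by $\|x\|$ in \eqref{reg}. For all $k,M\ge0$ and every $(k,M)$-method there is an instance with $\|A\|\le1$ and $\|y^*\|\le3$ on which $G(\bar y)-G(y^*)\ge\mu/(256(k+1)^2)$.
\end{theorem}
\begin{proof}
Take $q=1$ and $\beta=\mu/(4K^{3/2})$, and use the data $A'=\mathrm{diag}(1,A)$ and $b'=(\mu,b)$. A product with $A'$ or its transpose takes one product with $A$ or its transpose, so Lemma \ref{lem:oracle} applies. The solution is the feasible point of least norm, $x^*=(\mu,V\xi)$. The gradient of the objective there is $\alpha x^*$, where $\alpha=1/\|x^*\|+1/\mu\le2/\mu$. Hence $y^*=\alpha(\mu,UB^{-\top}\xi)$ is a dual solution, and $\|y^*\|\le2+4K^{3/2}\beta/\mu=3$.

The minimizer of the Lagrangian at $\bar y$ is a multiple of $A'^\top\bar y$, so it vanishes on the blocks $i\ge k+2$. Inequality \eqref{primal} used only strong convexity and still holds. With \eqref{tail}, it shows that the dual error is at least $K\beta^2/(4\mu)=\mu/(64K^2)$.
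\end{proof}

\section{Extension to Problems with Sign and Bound Constraints}\label{sec:ext}
Replace $\|x\|_1$ in \eqref{reg} by $\sum_iJ_i(x_i)$, where each $J_i:\br\to\br\cup\{+\infty\}$ is closed and convex, $J_i(0)=0$ and $J_i(t)\ge|t|$. Assume that an optimal primal-dual pair exists. The dual objective becomes
\[
G(y)=\sum_i\phi_i(a_i^\top y)-b^\top y,\qquad\phi_i(s)=\max_t\Big\{st-J_i(t)-\frac{t^2}{2\mu}\Big\}.
\]
Each $\phi_i$ is convex with a $\mu$-Lipschitz derivative, and $0\le\phi_i(s)\le\frac\mu2(|s|-1)_+^2$. Put $w(y)_i=\phi_i'(a_i^\top y)$, which is zero when $|a_i^\top y|\le1$, and define $G_W$ by summing over $W$. Then \eqref{primal} and Lemma \ref{lem:model} hold with the same proofs. The proofs of Theorems \ref{thm:main} and \ref{thm:inner} use nothing else about the $\ell_1$ norm, so both theorems carry over with the same constants.

This covers the constraint $x\ge0$ and bounds $l\le x\le u$ with $l\le0\le u$. After a scaling of the variables, it also covers quadratic regularizations of standard-form linear programs with positive costs.

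\section{Conclusions}\label{sec:conc}
For regularized basis pursuit, the $O(1/k^2)$ bound of the accelerated linearized Bregman method can be multiplied by $\exp(-\Omega(k^{3/2}/(\gamma R)))$ with no new assumption on the problem. The exact solution can be found with $O(\|A\|^2\|y^*\|^2)$ matrix-vector products. Both bounds are optimal, up to their numerical constants, for deterministic methods in high dimension. The price is the storage of a working set and the solution of subproblems on it, and we have bounded both. The analysis assumes exact arithmetic. We have not tuned the constants or tested the method numerically, and we do not know whether randomized methods can do better.

\end{document}
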